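\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\spn}[1]{\langle #1\rangle}
\begin{document}

\title{The Capacity Region of the Restricted Y-Channel with Common and Private Messages over a Shift Uplink and a Gaussian Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three users exchange six private and three common messages through a relay. Ibrahim, Nafie and Mohasseb studied this Y-channel in the linear shift model and argued that the cut-set and genie-aided bounds do not describe its capacity. We keep their uplink, allow it to carry arbitrary memoryless additive noise, and make the downlink Gaussian. For restricted (non-adaptive) user encoders, we find the exact capacity region for all gains, reciprocal or not. Two of its inequalities involve both hops, and the region can be smaller than the intersection of the uplink and downlink capacity regions. It always contains that intersection scaled by $3/4$, and non-reciprocal examples show that this constant is the best possible. Hence every outer bound that treats the hops separately is loose by a factor of at least $4/3$ in the worst case. For equal uplink gains, we determine exactly when the whole intersection is achievable.
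\end{abstract}

\section{Introduction}
A relay that serves several users has two tasks. On the uplink it collects combinations of their messages, and on the downlink it delivers these combinations to receivers with different channels and different side information. The usual outer bounds examine one task at a time. It is natural to ask how much such bounds can miss.

The linear shift model of \cite{adt} is a standard setting for this question. The authors of \cite{mokhtar} introduced the single-sided genie bound for it. The authors of \cite{cs1} showed that the genie and cut-set bounds give the capacity region of the deterministic Y-channel with private messages, and in \cite{cs2} they approximated the Gaussian region within a constant gap. The authors of \cite{source} added a common message at each user. In the reciprocal deterministic model, their scheme meets these bounds when the two strongest users have equal gains. For other gains, they exhibited a tuple that satisfies the bounds but that their scheme cannot deliver, and they located the difficulty in the downlink. They proposed a tighter outer bound and an extension to Gaussian channels as future work.

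The closest exact results for noisy channels concern full data exchange, where every user requests every message. The authors of \cite{ojk} treated finite field channels. The authors of \cite{oj1,oj2} treated restricted encoders with any deterministic uplink and any discrete memoryless downlink. In these results, the capacity region is the intersection of an uplink region and a downlink region. With private messages, users also receive interference, and the downlink becomes a broadcast channel with receiver side information. For three Gaussian receivers, the authors of \cite{ylx} approximated its capacity within a constant gap. The authors of \cite{sima} and \cite{aoj} solved, respectively, 46 and 52 of its 64 private-message configurations. Those works give all messages to the transmitter, whereas a relay in general learns only combinations of them.

In this paper, we study the nine-message Y-channel of \cite{source} with restricted encoders, a shift uplink that may be noisy, and a Gaussian downlink. First, we determine its capacity region exactly. The region includes a bound across the relay: a relay that receives few dimensions cannot keep a user's desired bits apart from the bits that interfere at another user, and this costs downlink rate. Then, we measure what is lost by ignoring this effect. Even the exact capacity regions of the two hops, taken together, can overestimate the rates by a factor approaching $4/3$, and they never overestimate them by more. Finally, for equal uplink gains, we identify all channels on which nothing is lost.

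The scheme combines the computation codes of \cite{km} with Marton's broadcast code \cite{marton}, which we analyze with a likelihood encoder as in \cite{yag,scp}. The converse uses Costa's concavity of entropy power \cite{costa}. It also borrows from Ozarow's multiple description converse \cite{ozarow} the idea of testing independence through an auxiliary Gaussian observation with a freely chosen noise level.

Section \ref{sec:model} gives the model and the results. Section \ref{sec:ach} describes the scheme, and Section \ref{sec:conv} proves the upper bounds. Section \ref{sec:disc} compares the region with separate bounds on the two hops and works through two numerical examples. Section \ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
For $\{i,j,k\}=\{1,2,3\}$, user $i$ has private messages $W_{ij}$ and $W_{ik}$ for users $j$ and $k$, and a common message $W_{ic}$ for both. The nine messages are independent and uniform. Their rates form the tuple
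\[
\bR=(R_{12},R_{13},R_{1c},R_{21},R_{23},R_{2c},R_{31},R_{32},R_{3c}).
\]
The users are connected only through a relay, and all nodes are full duplex. Logarithms are binary, $C(t)=\frac12\log(1+t)$, and $x^+=\max\{x,0\}$.

On the uplink, user $j$ reaches the relay levels $1,\dots,\ell_j$. Put $\ell=\max_j\ell_j$. In each channel use, user $j$ chooses $X_j\in\mathbb F_2^\ell$ with zeros above level $\ell_j$, and the relay receives
\[
Y_R=X_1\oplus X_2\oplus X_3\oplus E .
\]
The noise $E=(E_1,\dots,E_\ell)$ has an arbitrary distribution. The uplink gains are
\[
n_j=\sum_{l\le \ell_j}\nu_l,\qquad\text{where }\ \nu_l=1-H(E_l\mid E_{l+1},\dots,E_\ell),
\]
and we write $n=\max_j n_j$. When $E=0$, we have $n_j=\ell_j$ and recover the uplink of \cite{source}.

On the downlink, the relay sends a real symbol $X$, and user $j$ receives $\sqrt{s_j}\,X+Z_j$ with $Z_j$ standard normal. We write $c_j=C(s_j)$ and label the users so that
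\[
s_1\ge s_2\ge s_3>0 .
\]
No order is imposed on the $n_j$. We call the channel reciprocal if $n_j=c_j$ for all $j$. The noises are i.i.d.\ in time and independent of each other and of the messages.

In a code of length $N$, each relay symbol is a function of the earlier uplink outputs, and the relay's block $\bX$ satisfies $\mathbb E\|\bX\|^2\le N$. The user encoders are \emph{restricted}, as in \cite{oj1,oj2}: the inputs of a user depend only on its own messages. A user decodes from its downlink outputs and its own messages. The capacity region $\cC$ is the closure of the set of tuples achievable with vanishing average error probability.

For $\{i,j,k\}=\{1,2,3\}$, define
\[
d_i=R_{ji}+R_{ki}+R_{jc}+R_{kc},\qquad m_i=\max\{R_{jk},R_{kj}\},\qquad e_i=d_i+m_i .
\]
Thus $d_i$ is the rate that user $i$ requests, and $m_i$ is the rate of the XOR of the two messages that interfere with it. We always have
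\begin{equation}\label{eq:mm}
m_2+m_3\le\max\{e_1,e_2,e_3\}.
\end{equation}
Indeed, the left side is at most $e_2$ if $m_3=R_{12}$, at most $e_3$ if $m_2=R_{13}$, and at most $e_1$ otherwise.

The downlink code has parameters $\alpha_2,\alpha_3,p_2,p_3\ge0$ and $0\le\rho<1$. With $J=-\frac12\log(1-\rho^2)$, they are required to satisfy
\[
Q:=\frac{p_2+p_3+2\rho\sqrt{p_2p_3}}{1-\rho^2}\le1,\qquad \gamma:=\alpha_2+\alpha_3-J\ge0 .
\]
Such parameters define a \emph{Gaussian triple} of functions of $t\ge0$:
\[
G_2(t)=\alpha_2+C(p_2t),\qquad G_3(t)=\alpha_3+C(p_3t),\qquad G_{23}(t)=\gamma+C(Qt).
\]
Informally, $G_j(t)$ is the rate that the interference of user $j$ occupies at a receiver with SNR $t$, and $G_{23}(t)$ is the rate that the two interferences occupy together.

\begin{theorem}\label{th:cap}
With restricted encoders, $\cC$ is the set of tuples $\bR\in\mathbb R_+^9$ that satisfy
\begin{equation}\label{eq:up}
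R_{ij}+R_{ik}+R_{ic}\le n_i,\qquad e_i\le\max\{n_j,n_k\}\qquad\text{for }\{i,j,k\}=\{1,2,3\},
\end{equation}
and for which some Gaussian triple satisfies, for both $j=2$ and $j=3$,
\begin{gather}
e_1\le c_1,\qquad m_j\le G_j(s_1),\qquad m_2+m_3\le G_{23}(s_1),\label{eq:d1}\\
d_j+G_j(s_j)\le c_j,\label{eq:d2}\\
R_{1j}+G_j(s_j)\le G_{23}(s_j),\label{eq:d3}\\
d_j+G_j(s_j)\le G_{23}(s_j)+n-m_2-m_3.\label{eq:cross}
\end{gather}
\end{theorem}

Only \eqref{eq:cross} involves both hops. It is often convenient to merge \eqref{eq:d3} and \eqref{eq:cross} into
\begin{equation}\label{eq:y}
y_j\le G_{23}(s_j)-G_j(s_j),\qquad\text{where }\ y_j=\max\{R_{1j},\,d_j+m_2+m_3-n\}.
\end{equation}

Let $\cC_U$ be the region defined by \eqref{eq:up}. Let $\cC_D$ be the set of tuples that satisfy \eqref{eq:d1}--\eqref{eq:d3} for some Gaussian triple. The proof of Theorem \ref{th:cap} shows that $\cC_U$ is the capacity region when the decoders observe the uplink output, and that $\cC_D$ is the capacity region when the relay is given all messages. An outer bound \emph{treats the hops separately} if it is the intersection of an outer bound on $\cC_U$ and an outer bound on $\cC_D$. The cut-set and single-sided genie bounds are of this kind, and the best bound of this kind is $\cC_U\cap\cC_D$.

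\begin{theorem}\label{th:sep}
For the same model, the following statements hold.
\begin{enumerate}
\item[(a)] We have $\cC=\cC_U\cap\cC_D$ if $s_1=s_2$, or $n\le c_3$, or $n\ge c_1$. When $n_1=n_2=n_3$, equality holds in no other case.
\item[(b)] Every channel satisfies $\frac34(\cC_U\cap\cC_D)\subseteq\cC$. No larger constant works for all channels, even with noiseless uplinks.
\item[(c)] A tuple in $\cC_U\cap\cC_D$ with $R_{1c}=0$ becomes achievable when each $c_j$ is raised by one bit.
\end{enumerate}
\end{theorem}

Reciprocal channels have $n=c_1$, so the examples for part (b) are necessarily non-reciprocal. Theorem \ref{th:cap} is proved in the next two sections, and Theorem \ref{th:sep} in Section \ref{sec:disc}.

\section{Achievability}\label{sec:ach}
Fix a tuple and a Gaussian triple that satisfy \eqref{eq:up}--\eqref{eq:cross}. Fix a small $\epsilon>0$, put $N'=(1-2\epsilon)N$, and give a message of rate $R$ a length of $\lfloor N'R\rfloor$ bits. The relay forwards each block during the next one, which costs no rate in the limit of many blocks. The scheme has three stages.

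\subsection{Removing the Uplink Noise}
Linear codes achieve the Slepian--Wolf rate \cite{csiszar}. That is, for any rate above $H(E_l\mid E_{l+1},\dots,E_\ell)$, there are parity-check matrices of that rate whose syndrome, together with the noise on the higher levels, determines the noise block on level $l$ with vanishing error probability. For each level we take such a code of dimension at least $(1-\epsilon)N\nu_l-1$. If $\nu_l=0$, we take the zero code.

Let $F_j$ be the direct sum of the codes on levels $1,\dots,\ell_j$. These three spaces are nested in the order of the $\ell_j$, and
\[
\dim F_j\ge(1-\epsilon)Nn_j-\ell .
\]
User $j$ transmits a vector of $F_j$. The syndrome received on each level is then that of the noise. Working from the top level down, the relay removes the noise and obtains the sum of the three transmitted vectors with vanishing error probability.

\subsection{Alignment and Mixing}
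Consider the bit string
\[
\xi=(W_{12}\oplus W_{21},\ W_{13}\oplus W_{31},\ W_{23}\oplus W_{32},\ W_{1c},\ W_{2c},\ W_{3c}),
\]
where the shorter word in each XOR is padded with zeros. A user \emph{owns} a position of $\xi$ if one of its message bits enters that position. For each position $\pi$, draw a vector $f_\pi$ independently and uniformly from the smallest of the spaces $F_j$ of its owners. Each user multiplies each of its bits by the vector of the corresponding position and transmits the sum. The relay obtains
\[
z=\sum_\pi \xi_\pi f_\pi .
\]
For a set $S$ of positions, let $\spn S$ be the span of its vectors.

\begin{lemma}\label{lem:rank}
For any set $S$ of positions chosen before the vectors are drawn, $\dim\spn S\ge\min\{|S|,N'n\}$ with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to show that the vectors are independent when $|S|\le\lceil N'n\rceil$. Name the users so that $\ell_i\le\ell_j\le\ell_k$. List first the positions of $S$ owned by $i$, then the remaining ones owned by $j$, and then the rest.

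By \eqref{eq:up}, the first group has at most $N'(R_{ij}+R_{ik}+R_{ic})\le N'n_i$ positions, and the first two groups together have at most $N'e_k\le N'n_j$. Hence a vector in the group of any user $h$ has fewer than $N'n_h$ predecessors, which forces $n_h>0$. This vector is uniform on $F_h$, so it falls in the span of its predecessors with probability at most $2^{\ell-\epsilon Nn_h}$. A union bound over the $O(N)$ vectors completes the proof.
\end{proof}

In the rest of this section, $\{j,k\}=\{2,3\}$. Let $I_j$ be the set of positions of $W_{1k}\oplus W_{k1}$, the interference of user $j$. Let $D_j$ be the set of positions that carry a bit requested by user $j$. Let $D_1$ be the set of positions owned by user 2 or user 3. Then
\[
|I_j|\le N'm_j,\quad |D_j|\le N'd_j,\quad |D_1|\le N'e_1,\quad D_j\cap I_j=\emptyset,\quad |D_j\cap I_k|\le N'R_{1j}.
\]
User 1 knows $\xi$ outside $D_1$, and user $j$ knows $\xi$ outside $D_j\cup I_j$. Any user $i$ recovers its requested messages once it learns $\xi$ on $D_i$.

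Fix vectors for which Lemma \ref{lem:rank} holds for the sets $D_1$, $I_2\cup I_3$, $D_j\cup I_j$ and $D_j\cup I_2\cup I_3$, $j=2,3$. By \eqref{eq:mm} and \eqref{eq:up}, the sets $D_1$, $I_2\cup I_3$ and $D_j\cup I_j$ have at most $N'n$ elements, so the vectors in each of them are independent. Moreover,
\begin{equation}\label{eq:dim}
\dim\big(\spn{D_j}\cap\spn{I_2\cup I_3}\big)=|D_j|+|I_2|+|I_3|-\dim\spn{D_j\cup I_2\cup I_3}\le N'y_j .
\end{equation}

Choose a complement of $\spn{I_2}\oplus\spn{I_3}$ in the relay's space. The relay writes $z=z_0+z_2+z_3$, with $z_0$ in the complement and $z_j\in\spn{I_j}$. The users are now in the following situation.
\begin{itemize}
\item User 1 knows the coset $z+\spn{D_1}$. It has a list of at most $2^{N'e_1}$ values of $z$, and the true value determines its messages.
\item User $j$ knows the coset $z+\spn{D_j}+\spn{I_j}$. It has a list of at most $2^{N'd_j}$ values of $(z_0,z_k)$, which is $z$ modulo $\spn{I_j}$, and the true value determines its messages. By \eqref{eq:dim}, at most $2^{N'y_j}$ entries of this list have the true $z_0$.
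\end{itemize}

\subsection{Downlink Strategy}
Choose $r_2$ and $r_3$ such that
\begin{equation}\label{eq:r}
\big(m_j-C(Qs_1)\big)^+\le r_j\le\alpha_j,\qquad r_2+r_3=\gamma .
\end{equation}
The two intervals are nonempty by \eqref{eq:d1}, because $p_j\le Q$. Their lower ends add up to at most $(m_2+m_3-C(Qs_1))^+\le\gamma$, and their upper ends to at least $\gamma$. So the choice is possible. Put $b_k=\alpha_j-r_j\ge0$. Then
\begin{equation}\label{eq:b}
b_2+b_3=J,\qquad r_j+b_k=\alpha_j,\qquad b_k-r_k=\alpha_j-\gamma,\qquad b_j-r_j=J-\alpha_j .
\end{equation}

\subsubsection{Encoding}
Let $\delta>0$. Draw independent uniformly random maps $h_j$ from $\spn{I_j}$ to a set of size $\lceil2^{Nr_j}\rceil$. The \emph{cloud index} of $z$ is $\kappa=(z_0,h_2(z_2),h_3(z_3))$. For all values of the arguments, draw independent standard normal vectors of length $N$,
\[
V(\kappa),\qquad U_j(\kappa,z_j,a_j),\qquad 1\le a_j\le L_j:=\lceil2^{N(b_j+\delta)}\rceil .
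\]
Given $z$, let $\Lambda(a_2,a_3)$ be the likelihood ratio of the pair $U_2(\kappa,z_2,a_2)$, $U_3(\kappa,z_3,a_3)$, taken between i.i.d.\ standard normal pairs with correlation $\rho$ and with correlation zero. The relay selects $(a_2,a_3)$ with probability proportional to $\Lambda(a_2,a_3)$ and sends
\[
\bX=\sqrt{1-Q}\;V+\frac{\sqrt{p_2}\,U_2+\sqrt{p_3}\,U_3}{\sqrt{1-\rho^2}} .
\]

Fix the messages and the maps $h_j$. We compare this experiment with an ideal one, in which $(a_2,a_3)$ is uniform, the selected pair is drawn with correlation $\rho$, and all other codewords remain independent. The $L^1$ distance between the two joint laws of the codebook and the indices is $\mathbb E|\bar\Lambda-1|$, where $\bar\Lambda$ is the average of the $L_2L_3$ ratios.

To bound this distance, replace each ratio above $2^{N(J+\delta)}$ by zero. The mutual information of a correlated pair is $J$, so by the law of large numbers this changes $\bar\Lambda$ by $o(1)$ in $L^1$. A truncated ratio has second moment at most $2^{N(J+\delta)}$. Two ratios that share exactly one index have a product of mean at most one, and ratios that share no index are independent. The truncated average therefore has mean $1-o(1)$ and variance at most
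\[
\frac{2^{N(J+\delta)}}{L_2L_3}+\frac1{L_2}+\frac1{L_3}\le3\cdot2^{-N\delta}.
\]
Thus $\mathbb E|\bar\Lambda-1|\to0$, and we may analyze the ideal experiment. There the selected codewords have i.i.d.\ jointly Gaussian coordinates, with
\begin{equation}\label{eq:var}
\operatorname{Var}X=1,\qquad \operatorname{Var}(X\mid V)=Q,\qquad \operatorname{Var}(X\mid V,U_k)=p_j .
\end{equation}

\subsubsection{Decoding}
A candidate of user 1 consists of an entry $z'$ of its list and two indices $a_2',a_3'$. It specifies codewords $V,U_2,U_3$. A candidate of user $j$ consists of an entry $(z_0',z_k')$ of its list, a guess for $h_j(z_j)$, and an index $a_k'$. It specifies codewords $V,U_k$. A candidate is \emph{wrong} if its list entry is wrong. We write $\kappa'$ for its cloud index.

Table \ref{tab} classifies the wrong candidates. A codeword of a candidate is \emph{fresh} if its arguments differ from those of the transmitted one. Fresh codewords are independent of each other, of the transmitted codewords and of the output. The last column is the per-symbol divergence $\Delta$ between two laws of the candidate's codewords and the output: the law for the true candidate, and the law for that row. It is computed from \eqref{eq:var}.

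\begin{table}[h]
\centering
\caption{Wrong candidates, for $\{j,k\}=\{2,3\}$}\label{tab}
\begin{tabular}{c|l|l|l|l|l}
User & Candidate & Fresh & $x$ & $w$ & $\Delta$\\ \hline
$j$ & $\kappa'\ne\kappa$ & $V,U_k$ & $d_j$ & $r_j+b_k$ & $c_j-C(p_js_j)$\\
$j$ & $\kappa'=\kappa$ & $U_k$ & $y_j$ & $b_k-r_k$ & $C(Qs_j)-C(p_js_j)$\\
$1$ & $\kappa'\ne\kappa$ & $V,U_2,U_3$ & $e_1$ & $J$ & $J+c_1$\\
$1$ & $\kappa'=\kappa,\ z_k'=z_k,\ a_k'=a_k$ & $U_j$ & $m_j$ & $b_j-r_j$ & $J+C(p_js_1)$\\
$1$ & $\kappa'=\kappa,\ z_k'=z_k,\ a_k'\ne a_k$ & $U_2,U_3$ & $m_j$ & $J-r_j$ & $J+C(Qs_1)$\\
$1$ & $\kappa'=\kappa,\ z_2'\ne z_2,\ z_3'\ne z_3$ & $U_2,U_3$ & $m_2+m_3$ & $J-\gamma$ & $J+C(Qs_1)$
\end{tabular}
\end{table}

A user accepts a candidate if, for each of that user's rows, the log-likelihood ratio between the two laws is at least $N(\Delta-\delta)$. The true candidate is accepted with probability tending to one. By a change of measure, a wrong candidate is accepted with probability at most $2^{-N(\Delta-\delta)}$, where $\Delta$ belongs to its row.

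At most $2^{N'x}-1$ wrong list entries can contribute to a row. The column $w$ accounts for the free indices and for the fact that $\kappa'=\kappa$ requires a hash collision in each wrong component. A collision under $h_j$ has probability at most $2^{-Nr_j}$. Hence the expected number of accepted candidates in a row is at most
\[
(2^{N'x}-1)\,2^{N(w-\Delta+3\delta)+O(1)} .
\]
Every row satisfies $x+w\le\Delta$. After substituting \eqref{eq:b}, this is \eqref{eq:d2} for the first row, \eqref{eq:y} for the second, \eqref{eq:r} for the fifth, and \eqref{eq:d1} for the others. If $x=0$, the bound is zero. If $x>0$, it tends to zero provided that $3\delta<2\epsilon x$. So all users decode correctly with probability tending to one when $\delta$ is small.

Finally, $\|\bX\|^2\le(1+\delta)N$ with probability tending to one. The relay sends zero when this fails, and we append $\lceil\delta N\rceil$ silent channel uses to meet the power constraint. We fix a good realization of all random choices, including those of the relay. Letting $\delta$ and $\epsilon$ tend to zero proves $\bR\in\cC$.

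\section{Upper Bounds for Common and Private Messages}\label{sec:conv}
Fix a sequence of codes with rates $\bR$ and vanishing error probability. Let $\bY_R$ be the block received by the relay. For every $t\ge0$, define
\[
\bY_t=\sqrt t\,\bX+\bZ,
\]
where $\bZ$ is standard normal and independent of everything else. Because the encoders are restricted, $\bX$ does not depend on the downlink noise. The output of user $j$ therefore has the same joint law with the messages as $\bY_{s_j}$, and it can be simulated from $\bY_R$ or from $\bY_{s_1}$. For a set $T$ of messages, we write $W_T$ for their values, $R(T)$ for their total rate, and $T^c$ for the remaining messages.

\subsection{The Single-Sided Genie}
This step is the argument of \cite{mokhtar,cs1,source}. Let $S_{ijk}$ consist of $W_{kj}$ and the four messages requested by user $i$. Suppose that an observer has $\bY\in\{\bY_R,\bY_{s_1}\}$ and all messages outside $S_{ijk}$. It runs the decoder of user $i$. It then knows all messages sent by user $j$, so it can run that user's decoder and find $W_{kj}$.

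For any $T$ and $S=T\cap S_{ijk}$, the chain rule gives $I(W_T;\bY\mid W_{T^c})\ge I(W_S;\bY\mid W_{S^c})$. Fano's inequality now yields
\begin{equation}\label{eq:genie}
\tfrac1N I(W_T;\bY\mid W_{T^c})\ge\mu(T)-o(1),\qquad\text{where }\ \mu(T)=\max_{i,j,k}R(T\cap S_{ijk}).
\end{equation}

Let $T$ consist of all messages sent by a nonempty set $A$ of users, and put $\ell'=\max_{j\in A}\ell_j$. After the other users' inputs are subtracted, the levels above $\ell'$ carry only noise. Therefore
\begin{equation}\label{eq:mac}
\tfrac1N I(W_T;\bY_R\mid W_{T^c})\le\ell'+H(E_{\ell'+1},\dots,E_\ell)-H(E)=\max_{j\in A}n_j .
\end{equation}
Combining \eqref{eq:genie} and \eqref{eq:mac} for $A=\{i\}$ and for $A=\{j,k\}$ proves \eqref{eq:up}.

\subsection{A Bound Across the Relay}
Define $g_T(t)=\frac1NI(\bX;\bY_t\mid W_{T^c})$. Then $0\le g_T\le C$, and for $T\subseteq T'$,
\begin{equation}\label{eq:diff}
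g_{T'}(t)-g_T(t)=\tfrac1N I(W_{T'\setminus T};\bY_t\mid W_{T'^c}).
\end{equation}
In particular, $g_T(t)\ge\frac1NI(W_T;\bY_t\mid W_{T^c})$. We use the sets
\[
T_2=\{W_{13},W_{31}\},\qquad T_3=\{W_{12},W_{21}\},\qquad T_{23}=T_2\cup T_3,
\]
and write $g_2,g_3,g_{23}$ for their functions. We write $g$ for the function of the set of all messages.

Any choice of one message from $T_2$ and one from $T_3$ lies in some $S_{ijk}$. To see this, take $i=2$ if $W_{12}$ is chosen, $i=3$ if $W_{13}$ is chosen, and $i=1$ otherwise. Thus $\mu(T_j)\ge m_j$ and $\mu(T_{23})\ge m_2+m_3$. By \eqref{eq:genie}, up to $o(1)$,
\begin{equation}\label{eq:c1}
e_1\le g(s_1)\le c_1,\qquad m_j\le g_j(s_1),\qquad m_2+m_3\le g_{23}(s_1).
\end{equation}

For $j\in\{2,3\}$, the set $T_j^c$ consists of the messages that user $j$ sends or requests. Also, $T_{23}\setminus T_j=\{W_{1j},W_{j1}\}$, and the other two messages sent by user $j$ lie in $T_{23}^c$. In \eqref{eq:diff}, we move the user's own messages into the conditioning and apply Fano's inequality. Up to $o(1)$, this gives
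\begin{equation}\label{eq:c2}
d_j+g_j(s_j)\le g(s_j)\le c_j,\qquad R_{1j}+g_j(s_j)\le g_{23}(s_j).
\end{equation}

The next inequality joins the two hops. The relay receives at most $n$ bits of information about the messages per channel use, and $m_2+m_3$ of them are needed for $T_{23}$. Only the remainder can describe the other messages on their own. Precisely, let $W$ denote all nine messages. Data processing, \eqref{eq:genie} and \eqref{eq:mac} give
\begin{align}
g(t)-g_{23}(t)&=\tfrac1NI(W_{T_{23}^c};\bY_t)\le\tfrac1NI(W_{T_{23}^c};\bY_R)\nonumber\\
&=\tfrac1NI(W;\bY_R)-\tfrac1NI(W_{T_{23}};\bY_R\mid W_{T_{23}^c})\le n-m_2-m_3+o(1).\label{eq:c3}
\end{align}
By \eqref{eq:c1}--\eqref{eq:c3}, the inequalities \eqref{eq:d1}--\eqref{eq:cross} hold up to $o(1)$ with $(g_2,g_3,g_{23})$ in place of a Gaussian triple.

\subsection{Reduction to Gaussian Triples}
Call a triple $(g_2,g_3,g_{23})$ of functions on $[0,\infty)$ \emph{regular} if $g_{23}\le g_2+g_3$ and if each member $f$ satisfies $0\le f\le C$ and has $2^{2f}$ concave.

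The triple of any code is regular. Since the messages are independent,
\[
g_{23}(t)-g_2(t)=\tfrac1NI(W_{T_3};\bY_t\mid W_{T_{23}^c})\le\tfrac1NI(W_{T_3};\bY_t\mid W_{T_3^c})\le g_3(t).
\]
For concavity, we use Costa's theorem \cite{costa}: if $\bX\in\mathbb R^N$ has a finite second moment and is independent of $\bZ$, then $\psi(v)=2^{2h(\bX+\sqrt v\,\bZ)/N}$ is concave for $v>0$. It follows that
\[
2^{2I(\bX;\bY_t)/N}=\frac{t\,\psi(1/t)}{2\pi e}
\]
is concave for $t>0$. We apply this conditionally on each value of $W_{T^c}$. The function $2^{2g_T}$ is a weighted geometric mean of the resulting positive concave functions, so it is concave. It is continuous at zero because $0\le g_T\le C$.

\begin{lemma}\label{lem:ext}
Let $(g_2,g_3,g_{23})$ be regular. Let $\tilde m_2,\tilde m_3$ be real numbers with $\tilde m_j\le g_j(s_1)$ and $\tilde m_2+\tilde m_3\le g_{23}(s_1)$. Then some Gaussian triple satisfies
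\[
G_j(s_j)\le g_j(s_j),\quad G_j(s_1)\ge\tilde m_j\quad(j=2,3),\qquad G_{23}\ge g_{23}\ \text{ on }[0,s_1].
\]
\end{lemma}

\begin{proof}
Take a supporting line of the concave function $2^{2g_j}$ at $s_j$. This line is at least one on $[0,\infty)$, so it has the form $2^{2\alpha_j}(1+p_jt)$ with $\alpha_j,p_j\ge0$. Its value at $s_j$ is at most $1+s_j$, so $p_j\le1$. With these parameters, $G_j\ge g_j$ everywhere, with equality at $s_j$.

Suppose first that $p_2+p_3>1$. Take $\rho=0$ and replace $(p_2,p_3)$ by $(x,1-x)$, where $1-p_3\le x\le p_2$. This can only lower $G_2$ and $G_3$. It gives $Q=1$, so $G_{23}\ge C\ge g_{23}$. For every such $x$,
\[
G_2(s_1)+G_3(s_1)\ge c_1\ge\tilde m_2+\tilde m_3 .
\]
Hence at least one of the two closed conditions $G_2(s_1)\ge\tilde m_2$ and $G_3(s_1)\ge\tilde m_3$ holds at each $x$. The first holds at $x=p_2$, and the second holds at $x=1-p_3$. Since the interval is connected, both hold at some $x$.

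Suppose now that $p_2+p_3\le1$. It remains to choose $\rho$. Put $K=2^{2(\alpha_2+\alpha_3)}$ and
\[
\Phi(t)=K(1+p_2t)(1+p_3t),\qquad\phi(t)=2^{2g_{23}(t)} .
\]
By regularity, $\phi$ is concave and $\phi\le\Phi$. Let $t^*$ minimize $\Phi-\phi$ on $[0,s_1]$. For $t\in[0,s_1]$, $0<\lambda<1$ and $t_\lambda=t^*+\lambda(t-t^*)$, we have
\[
\lambda\big(\phi(t)-\phi(t^*)\big)\le\phi(t_\lambda)-\phi(t^*)\le\Phi(t_\lambda)-\Phi(t^*).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ gives
\begin{equation}\label{eq:tan}
\phi(t)\le\phi(t^*)+\Phi'(t^*)(t-t^*).
\end{equation}
Thus the tangent to $\Phi$ at $t^*$ lies above $\phi$ on $[0,s_1]$. With $\rho=t^*\sqrt{p_2p_3}$, this tangent is
\[
K\big[1-\rho^2+(p_2+p_3+2\rho\sqrt{p_2p_3})\,t\big].
\]
Its value at zero is at least $\phi(0)=1$. Hence $\rho<1$ and $\gamma\ge0$, and the tangent equals $2^{2\gamma}(1+Qt)=2^{2G_{23}(t)}$.

We must still check that $Q\le1$. If $t^*=0$, then $Q=p_2+p_3\le1$. Otherwise, \eqref{eq:tan} at $t=0$ gives $t^*\Phi'(t^*)\le\phi(t^*)-1\le t^*$, so $Q\le2^{2\gamma}Q=\Phi'(t^*)\le1$.
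\end{proof}

Apply Lemma \ref{lem:ext} to each code, with $\tilde m_j=m_j-o(1)$. We obtain Gaussian triples that satisfy \eqref{eq:d1}--\eqref{eq:cross} up to $o(1)$. Their parameters lie in a compact set, because $p_j\le1$, $\alpha_j\le c_j$ and $J\le c_2+c_3$. A limit point satisfies the inequalities exactly. The same compactness shows that the region in Theorem \ref{th:cap} is closed. This completes the proof of Theorem \ref{th:cap}.

The descriptions of $\cC_U$ and $\cC_D$ follow from the same proof. When the decoders observe $\bY_R$, the first two stages of the scheme match the bound \eqref{eq:up}. When the relay knows all messages, we omit \eqref{eq:mac} and \eqref{eq:c3} from the converse. For achievability, such a relay simulates a noiseless uplink so large that \eqref{eq:up} holds and $y_j=R_{1j}$.

\section{Discussion}\label{sec:disc}
We use three properties of Gaussian triples. First, $G_{23}\le G_2+G_3$, because
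\begin{equation}\label{eq:id}
(1+p_2t)(1+p_3t)-(1-\rho^2)(1+Qt)=(\rho-t\sqrt{p_2p_3})^2 .
\end{equation}
Second, for each member $G$ of the triple, $C(t)-G(t)$ is nondecreasing, because $p_2,p_3,Q\le1$. Third,
\begin{equation}\label{eq:ratio}
(2^{2G(t)}-1)/t\quad\text{is nonincreasing for }t>0,
\end{equation}
because $2^{2G}$ is affine with intercept at least one.

\subsection{Comparison with the Genie-Aided Bounds}
\begin{corollary}\label{cor}
Every tuple in $\cC_D$ satisfies
\begin{gather}
\max_ie_i\le c_1,\qquad d_3\le c_3,\qquad d_3+R_{12}\le c_2,\qquad d_2+R_{13}\le c_2,\label{eq:old}\\
e_2+e_3\le c_1+c_2 .\label{eq:new1}
\end{gather}
Every tuple in $\cC$ also satisfies
\begin{equation}\label{eq:new2}
e_2+e_3\le n+c_2 .
\end{equation}
Conversely, a tuple that satisfies \eqref{eq:up} and \eqref{eq:old}--\eqref{eq:new2} is achievable when each $c_j$ is raised by one bit.
\end{corollary}

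\begin{proof}
By \eqref{eq:d2} and the second property, $G_j(s_i)\le c_i-d_j$ whenever $i\le j$. Together with \eqref{eq:d1}, this gives the first two bounds in \eqref{eq:old}. Next,
\[
G_{23}(s_2)-G_2(s_2)\le G_3(s_2)\le c_2-d_3,\qquad G_{23}(s_3)-G_3(s_3)\le G_2(s_3)\le G_2(s_2)\le c_2-d_2 .
\]
With \eqref{eq:d3}, these give the rest of \eqref{eq:old}. With \eqref{eq:cross}, they give \eqref{eq:new2}. The bound \eqref{eq:new1} follows from
\[
m_2+m_3\le G_{23}(s_1)\le G_2(s_2)+G_3(s_2)+c_1-c_2\le c_1+c_2-d_2-d_3 .
\]

For the converse statement, the raised SNRs are $s_i'=4s_i+3$. Take $\rho=0$, $p_j=1/s_j'$ and $\alpha_j=c_j-d_j+\frac12$. Then $Q\le2/3$, and \eqref{eq:d2} holds with equality for the new channel. Since $C(s_i'/s_j')\ge c_i-c_j$, we have $G_j(s_i')\ge c_i-d_j+\frac12$. We also have $G_{23}\ge\alpha_2+G_3$. Hence
\begin{gather*}
G_j(s_1')\ge c_1-d_j\ge m_j,\qquad G_{23}(s_1')\ge c_1+c_2-d_2-d_3\ge m_2+m_3,\\
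G_{23}(s_2')-G_2(s_2')\ge c_2-d_3\ge y_2,\qquad G_{23}(s_3')-G_3(s_3')\ge c_2-d_2\ge y_3 .
\end{gather*}
Theorem \ref{th:cap} now applies.
\end{proof}

When $n_j=c_j$, the conditions \eqref{eq:up} and \eqref{eq:old} reduce to the eight inequalities of \cite[Theorem 1]{source}. The authors of \cite{source} remarked that those inequalities count a common message only once. Both \eqref{eq:new1} and \eqref{eq:new2} count $R_{1c}$ twice.

\subsection{Proof of Theorem \ref{th:sep}}
\emph{Part (a).} Let $\bR\in\cC_U\cap\cC_D$, and take a Gaussian triple that satisfies \eqref{eq:d1}--\eqref{eq:d3}. We treat the three cases in turn.

If $n\ge c_1$, then $c_j-G_{23}(s_j)\le c_1-G_{23}(s_1)\le n-m_2-m_3$. So \eqref{eq:d2} implies \eqref{eq:cross}.

If $n\le c_3$, use instead the triple with $p_2=p_3=\rho=0$ and $\alpha_j=m_j$. All the conditions follow from $e_i\le n$, $R_{12}\le m_3$ and $R_{13}\le m_2$.

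If $s_1=s_2$, replace $(\alpha_2,p_2,\rho)$ by $(G_2(s_1),0,0)$. The new $G_2$ is constant, and the new $G_{23}$ equals $G_2+G_3$. Conditions \eqref{eq:d1} and \eqref{eq:d2} still hold. The right sides of \eqref{eq:y} for $j=2$ and $j=3$ become $G_3(s_1)\ge m_3$ and $G_2(s_1)\ge m_2$. By \eqref{eq:up}, $y_2\le m_3$ and $y_3\le m_2$, so \eqref{eq:y} holds.

Now let $n_1=n_2=n_3=n$, $s_1>s_2$ and $c_3<n<c_1$. Define $Q\in(0,1)$ by $C(Qs_1)=n$, and put $\theta=c_3-C(Qs_3)>0$. Choose $p\in(0,Q)$ so small that $u=C(ps_1)$ is at most $\min\{\theta,n-c_3\}$. Consider the tuple whose only nonzero rates are
\[
R_{1c}=R_{21}=u,\qquad R_{31}=n-u,\qquad R_{13}=c_3-C(ps_3)-u .
\]
It has $d_2=m_3=u$, $m_2=n-u$ and $d_3=c_3-C(ps_3)$. Thus $e_1=e_2=n$ and $e_3\le n$, and the tuple lies in $\cC_U$.

To see that it lies in $\cC_D$, take
\[
\rho=\alpha_3=0,\qquad \alpha_2=\theta-u,\qquad p_3=p,\qquad p_2=Q-p .
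\]
Then $G_3(s_1)=u$, $G_{23}(s_1)\ge n$ and $G_2\ge G_{23}-G_3$, which give \eqref{eq:d1}. For $j=3$, conditions \eqref{eq:d2} and \eqref{eq:d3} hold with equality. For $j=2$, we have $G_2\le G_{23}$ and $d_2+G_2(s_2)\le\theta+C(Qs_2)\le c_2$.

Suppose that some Gaussian triple satisfied both \eqref{eq:d2} and \eqref{eq:cross} for this tuple. Condition \eqref{eq:cross} with $j=2$ would give $u\le G_{23}(s_2)-G_2(s_2)\le G_3(s_2)$. Condition \eqref{eq:d2} with $j=3$ would give $G_3(s_3)\le C(ps_3)$. By \eqref{eq:ratio}, $G_3(s_2)\le C(ps_2)<u$, a contradiction. So the tuple is not in $\cC$.

\emph{Part (b).} Let $\bR\in\cC_U\cap\cC_D$, with a Gaussian triple that satisfies \eqref{eq:d1}--\eqref{eq:d3}. Put $\Sigma=\sum_i(m_i+R_{ic})$. Then $2\Sigma\le e_1+e_2+e_3\le3n$. Together with \eqref{eq:mm}, this gives
\begin{equation}\label{eq:sig}
d_j-R_{1j}+m_2+m_3\le\Sigma\le\tfrac32n,\qquad m_2+m_3\le n .
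\end{equation}
For each member $G$ of the triple, let $\hat G=\min\{G,C\}$. The truncated triple is regular. It still satisfies \eqref{eq:d1}--\eqref{eq:d3}, because $R_{1j}\le d_j$, and because $m_2+m_3\le c_1$ by \eqref{eq:mm} and \eqref{eq:old}. Define
\[
g_j=\tfrac34\hat G_j+\tfrac14C\quad(j=2,3),\qquad g_{23}=\tfrac12\hat G_{23}+\tfrac12C .
\]
This triple is regular, since $g_{23}\le g_2+g_3$ and weighted geometric means preserve concavity. It satisfies \eqref{eq:d1} and \eqref{eq:d2} for the tuple $\frac34\bR$. Moreover,
\[
g_{23}(s_j)-g_j(s_j)=\tfrac12\big(\hat G_{23}(s_j)-\hat G_j(s_j)\big)+\tfrac14\big(c_j-\hat G_j(s_j)\big)\ge\tfrac12R_{1j}+\tfrac14d_j .
\]
The right side is at least $\frac34R_{1j}$. It is also at least $\frac34(d_j+m_2+m_3)-n$, because \eqref{eq:sig} gives
\[
\tfrac12(d_j-R_{1j}+m_2+m_3)+\tfrac14(m_2+m_3)\le n .
\]
So \eqref{eq:d3} and \eqref{eq:cross} hold for $\frac34\bR$ as well. Lemma \ref{lem:ext}, with $\tilde m_j=\frac34m_j$, supplies a Gaussian triple that satisfies the same conditions. Hence $\frac34\bR\in\cC$.

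For sharpness, let $r$ be a positive integer. Take a noiseless uplink with $\ell_1=\ell_2=\ell_3=2r$, and take $c_2=c_3=r+1$. Let $R_{1c}=R_{21}=R_{31}=r$, with all other rates zero. This tuple lies in $\cC_U$. For large $s_1$ it lies in $\cC_D$, by the choice $\alpha_j=\rho=0$ and $p_j=1/s_2$. If $\lambda\bR\in\cC$, then \eqref{eq:new2} gives $4\lambda r\le3r+1$. Letting $r\to\infty$ rules out every constant above $3/4$.

\emph{Part (c).} By Corollary \ref{cor}, it suffices to derive \eqref{eq:new2} from \eqref{eq:up} and \eqref{eq:old} when $R_{1c}=0$. If $m_3=R_{12}$, then $e_3\le c_2$ and $e_2\le n$. If $m_2=R_{13}$, then $e_2\le c_2$ and $e_3\le n$. Otherwise,
\[
e_2+e_3=(d_1+R_{32})+(R_{12}+R_{13}+R_{23})\le e_1+(d_3+R_{12})\le n+c_2 .
\]
This completes the proof of Theorem \ref{th:sep}.

\subsection{Numerical Examples}
\emph{Example 1:} We revisit the second example of \cite{source}. The uplink is noiseless with $(\ell_1,\ell_2,\ell_3)=(6,5,4)$, and
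\[
\bR=(1,0,4,2,0,0,1,0,0).
\]
Here $d_2=5$, $d_3=4$, $m_2=1$ and $m_3=2$, and the tuple lies in $\cC_U$. Take a Gaussian downlink with $(c_1,c_2,c_3)=(8,5.5,4.5)$. The choice $\alpha_j=\rho=0$, $p_2=1/(3s_2)$, $p_3=1/s_3$ gives
\[
G_j(s_j)\le\tfrac12,\qquad G_{23}(s_2)-G_2(s_2)=C\Big(\frac{3s_2}{4s_3}\Big)>1,\qquad G_2(s_1)>1,\qquad G_{23}(s_1)\ge G_3(s_1)>3 .
\]
So the tuple lies in $\cC_D$, and each hop can carry it on its own. However, \eqref{eq:new2} would require $12\le11.5$. The tuple is therefore not achievable, and no increase of $s_1$ helps. One more uplink level does help: with $\ell_1=7$ we have $y_2=1$ and $y_3=0$, and the same triple satisfies Theorem \ref{th:cap}.

\emph{Example 2:} Let $n_1=n_2=n_3=n$ and $s_2=s_3=s$. Let $R_{21}=R_{31}=r$ and $R_{1c}=u$, with all other rates zero. Put $q=(2^{4r}-1)/s_1$. Then $\bR\in\cC$ if and only if
\[
2r\le\min\{n,c_1\}\qquad\text{and}\qquad u\le\min\Big\{n-r,\ \ C(s)-\tfrac12C(qs),\ \ \frac{n+C(s)}2-r\Big\}.
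\]
The three bounds on $u$ come from the uplink, from the downlink, and from the two together.

For necessity, \eqref{eq:d1} and \eqref{eq:ratio} give $C(qs)\le G_{23}(s)$, while \eqref{eq:d2} gives $G_{23}(s)\le G_2(s)+G_3(s)\le2(C(s)-u)$. The other bounds are instances of \eqref{eq:up}, \eqref{eq:old} and \eqref{eq:new2}. For sufficiency, take
\[
p_2=p_3=\frac q{2+qs},\qquad\rho=sp_2,\qquad\alpha_2=\alpha_3=\frac J2+C(s)-\tfrac12C(qs)-u .
\]
Then $Q=q$ and $\gamma\ge0$, so $2G_j(s_1)\ge G_{23}(s_1)\ge2r$. By \eqref{eq:id}, $G_{23}(s)=2G_j(s)=2(C(s)-u)$. These relations give \eqref{eq:d1}--\eqref{eq:cross}.

For instance, take $n=2$, $s_1=255$, $s=3$ and $r=1$. The genie-aided bounds \eqref{eq:up} and \eqref{eq:old} allow $u=1$. The exact regions of the two hops allow $u\approx0.94$. The largest achievable common rate is $u=1/2$.

\section{Conclusions}\label{sec:conc}
We determined the capacity region of the Y-channel with common and private messages for restricted encoders, a possibly noisy shift uplink and a Gaussian downlink. Beyond its own constraints, the uplink affects the downlink through a single number, the largest uplink gain. Bounds that treat the hops separately miss this effect. The best of them is loose by a worst-case factor of exactly $4/3$. Without a common message from the user with the strongest downlink, one extra bit on each downlink closes its gap.

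Our converse uses the restriction on the encoders, and we make no claim for adaptive ones. It uses the uplink channel only through \eqref{eq:mac}. It therefore also gives an outer bound for a Gaussian uplink with received SNRs $\sigma_j$, on taking $n_j=C\big(\sum_{k:\,\sigma_k\le\sigma_j}\sigma_k\big)$. We have not shown that this bound is achievable, so the exact region with two Gaussian hops is not settled here.

\end{document}
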